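\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\macsection}[1]{\medskip\noindent\textbf{#1}~~}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Cancelling (Stale) Gradients: A Short Convergence Proof for Wait-Avoiding Group Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Averaging stale models saves waiting time, but it complicates the analysis of parallel stochastic gradient descent (SGD), because communication no longer preserves the mean of the models. We give a short proof of the convergence theorem of Li et al.\ for Wait-Avoiding Group Model Averaging (WAGMA) SGD. We add to the mean the part of the latest gradients that stale averaging is expected to undo. The stale terms then cancel in expectation, and one triangle-inequality lemma and one descent inequality finish the proof. The argument allows different data at different nodes, needs no further assumption, and yields the original explicit bound with smaller constants.
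\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In data-parallel training, a global reduction makes every node wait for the slowest one. WAGMA-SGD, due to Li et al.~\cite{wagma}, performs such a reduction over all $P$ nodes only once every $\tau$ steps. In between, nodes average in groups of size $S$, and accept outdated models from their partners. The main theorem of~\cite{wagma} says that the method still has the $O(1/\sqrt T)$ rate of SGD after $T$ steps on a smooth non-convex objective. It appears there as Theorem~4.1, and with explicit constants as Theorem~4.6.

The difficulty is that an outdated model lacks its owner's latest gradient step. Averaging with it takes back a fraction $1-1/S$ of that step. The mean model therefore moves by the difference of two terms of nearly equal size, a fresh one and a stale one. The original proof estimates them separately, precisely enough that some descent survives the subtraction.

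In this paper, we subtract before we estimate. We follow a corrected mean, in which each gradient carries only the weight that it is expected to keep. This has three benefits:
\begin{itemize}
\item An exact identity removes the stale gradients from the expected step, so their inner product with the current gradient never has to be bounded.
\item One lemma, proved by the triangle inequality, replaces the four lemmas of~\cite{wagma}.
\item The resulting bound holds for every learning rate and every $T$. Both forms of the theorem follow by substitution.
\end{itemize}

\section{Background and Related Work}

Non-convex analyses of SGD~\cite{ghadimi} sum, along a sequence of points, the descent inequality
\begin{equation}\label{eq:smooth}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2,
\end{equation}
which holds whenever $\nabla F$ is $L$-Lipschitz. This is the only fact from optimization that we use. Two questions distinguish the distributed versions of the argument.

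\macsection{Q1. Which sequence is followed?}
When communication preserves the mean model, one follows the mean, as Stich~\cite{stich} and Yu et al.~\cite{yu} do for local SGD. Otherwise it is common to follow a virtual sequence. This idea goes back to Tsitsiklis et al.~\cite{tba}, who track the value on which the nodes would agree if they stopped computing, and it was developed into perturbed iterate analysis~\cite{mania,sk}. Shifting the iterate by a multiple of a buffer is also standard for momentum; see, e.g.,~\cite{squarm}. Closest to our choice is that of Mishchenko et al.~\cite{mishchenko}, who apply each delayed gradient immediately, with the step size it will eventually receive. In our setting the eventual weight can depend on groups not yet drawn, so we use its expectation. That choice, and the cancellation it produces, is what we add to this line of work.

\macsection{Q2. Why do the models stay close?}
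One can use the mixing of the interactions, as in SwarmSGD~\cite{swarm}, whose framework the proof in~\cite{wagma} builds on. Alternatively, one can bound the drift since the last global average~\cite{stich,yu,wagma}. We take the second route.

\subsection{Comparison Targets}

The only earlier proof of the theorem that we know is the original one, with which Table~\ref{tab:compare} compares ours. Several general frameworks treat neighboring models. Elastic consistency~\cite{elastic} gives all gradients the same weight, MixML~\cite{mixml} assumes deterministic communication with a fixed conserved projection, and the framework of Even et al.~\cite{agraf} delays gradients but averages current models. We use none of them. Our proof has the same outline as the elementary proof of Yu et al.~\cite{yu} for local SGD, which has neither staleness nor random groups: a drift bound, a polarization identity, and a telescoping sum.

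\begin{table}[ht]
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
 & Li et al.~\cite{wagma} & This paper\\
\midrule
Sequence followed & mean & corrected mean\\
Auxiliary lemmas & four & one\\
Young inequalities with tuned weights & three & none\\
Inner product with stale gradients & estimated separately & absent\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

The last row of the table also matters for rigor. To estimate that inner product, the proof in~\cite{wagma} replaces a stale stochastic gradient by its mean, although the other factor is evaluated at a point that depends on the same sample. Such a step requires an additional argument. Below, conditional expectations are taken only over the group and the samples of the current step.

\section{Wait-Avoiding Group Model Averaging}

\subsection{Algorithm Modelling}

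We use the update equations of~\cite[Section~4.1.4]{wagma}. Node $i\in\{1,\dots,P\}$ holds a model $W_t^i\in\mathbb R^d$ and its latest stochastic gradient $b_t^i$. Initially $W_0^i=W_0$ and $b_0^i=0$. With learning rate $\eta>0$, the stale model seen by its partners is $W_t^i+\eta b_t^i$.

At step $t$, a group $K_t$ of $S$ nodes is drawn uniformly at random. Each $i\in K_t$ computes a stochastic gradient $g_t^i$ at $W_t^i$ and sets
\begin{equation}\label{eq:update}
W_{t+1}^i=\frac1S\Big(W_t^i+\sum_{j\in K_t\setminus\{i\}}(W_t^j+\eta b_t^j)\Big)-\eta g_t^i,
\qquad b_{t+1}^i=g_t^i .
\end{equation}
The other nodes do not change. If $t+1$ is a \emph{synchronization time}, all models are then replaced by their mean. We write $\mu_t=\frac1P\sum_iW_t^i$.

A synchronization may also refresh the stale models, which means clearing every $b_{t+1}^i$ to zero. The equations of~\cite{wagma} leave this point open, so we allow either choice, fixed in advance. Put $\kappa_t=0$ if step $t$ ends with such a clearing, and $\kappa_t=1$ otherwise.

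\subsection{Setup and Analytic Assumptions}

The data are split into equal parts $\mathcal D_1,\dots,\mathcal D_P$; if the split is random, we condition on it. Sample $e$ has loss $f_e$, and $F_i$ is the average loss over $\mathcal D_i$. The objective $F=\frac1P\sum_iF_i$ has minimum $F^\star$, and we put $\Delta=F(W_0)-F^\star$. The stochastic gradient is $g_t^i=\nabla f_e(W_t^i)$ for a uniform sample $e\in\mathcal D_i$. All draws of groups and samples are independent. The proof is unchanged if every node samples from the whole dataset, so that $F_i=F$.

\begin{assumption}\label{as}
As in~\cite{wagma}, there are constants $L$, $M$ and $\tau$ with these properties.
\begin{enumerate}
\item Each $\nabla f_e$ is $L$-Lipschitz.
\item $\E_{e\in\mathcal D_i}\|\nabla f_e(w)\|^2\le M^2$ for all $i$ and $w$.
\item The synchronization times are fixed, include $0$, and are at most $\tau$ steps apart.
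\end{enumerate}
\end{assumption}

With clearing, the third condition enforces the staleness bound $\tau$ of~\cite{wagma}. We need no separate bound on the age of $b_t^i$ in either case.

\subsection{Convergence Result}

We first state the result as a number of steps. The explicit rate is Theorem~\ref{thm:rate}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, let $\varepsilon>0$, $\eta=P/\sqrt T$, and
\[
T\ge\max\Big\{\frac{16\Delta^2}{\varepsilon^2},\ \frac{256\,S^4M^4\max(L^2,L^4)}{\varepsilon^2},\ P^4\tau^4\Big\}.
\]
Then $\E\|\nabla F(\mu_t)\|^2\le\varepsilon$ for some $0\le t<T$.
\end{theorem}

This is Theorem~4.1 of~\cite{wagma} with its constants made explicit. The statement there displays only $L^4$, which presumes that $L$ is bounded away from zero; see Section~\ref{sec:context}.

\subsection{Proof}

\macsection{Preliminaries:}
Put $p=S/P$ and $\theta=1-1/S$, and define the averages
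\[
G_t=\frac1S\sum_{i\in K_t}g_t^i,\qquad
H_t=\frac1S\sum_{i\in K_t}b_t^i,\qquad
B_t=\frac1P\sum_{i=1}^Pb_t^i .
\]
Sum \eqref{eq:update} over the group. Each $b_t^j$ occurs $S-1$ times, and synchronization preserves the mean, so
\begin{equation}\label{eq:means}
\mu_{t+1}=\mu_t-\eta p\,(G_t-\theta H_t),\qquad
B_{t+1}=\kappa_t\,(B_t+pG_t-pH_t).
\end{equation}
Let $\E_t$ denote expectation given steps $0,\dots,t-1$. Each node lies in $K_t$ with probability $p$, so
\begin{equation}\label{eq:cond}
\E_tH_t=B_t,\qquad \E_tG_t=h_t:=\frac1P\sum_{i=1}^P\nabla F_i(W_t^i).
\end{equation}
For a random vector $X$, we use the norm $\rms{X}=(\E\|X\|^2)^{1/2}$.

\macsection{Potential Bound:}
The following lemma is the only auxiliary estimate.

\begin{lemma}\label{lem:drift}
For every $t$, the norms $\rms{G_t}$, $\rms{H_t}$ and $\rms{B_t}$ are at most $M$, and
\[
\frac1P\sum_{i=1}^P\E\|W_t^i-\mu_t\|^2\le4\eta^2M^2(\tau-1)^2 .
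\]
\end{lemma}

\begin{proof}
It suffices to prove the bounds conditionally on the whole sequence of groups. The samples remain independent, so $\rms{g_t^i}\le M$, and each $b_t^i$ is either zero or one specific earlier gradient. The triangle inequality gives the first claim.

Let $r\le t$ be the latest synchronization time. By \eqref{eq:update}, a new model is an average of old models plus a vector of rms norm at most $2\eta M$. Hence $\max_i\rms{W_s^i-\mu_r}$, which is zero at $s=r$, grows by at most $2\eta M$ in each of the $t-r\le\tau-1$ steps up to $s=t$. Finally, $\sum_i\|W_t^i-x\|^2$ is smallest at $x=\mu_t$.
\end{proof}

\macsection{Convergence Proof:}
We now prove the explicit rate, and then deduce Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as}, for all $\eta>0$ and $T\ge1$,
\begin{equation}\label{eq:general}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\mu_t)\|^2
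\le\frac{2P\Delta}{\eta T}+\frac{4\eta S^2LM^2}{P}+4\eta^2\tau^2SL^2M^2 .
\end{equation}
In particular, if $\eta=P/\sqrt T$ and $T\ge P^4\tau^4$, then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\mu_t)\|^2
\le\frac{2\Delta+4S^2M^2(L+L^2)}{\sqrt T}.
\end{equation}
\end{theorem}

Theorem~4.6 of~\cite{wagma} is \eqref{eq:rate} with the numerator $2\Delta+S^2M^2(8+64L^2)$. It follows for every $L$, because $4(L+L^2)\le2+6L^2$.

\begin{proof}
\emph{Cancellation.} Define deterministic numbers in $[0,\theta]$, backwards from $\lambda_T=\theta$, and the corrected mean $z_t$, by
\[
\rho_t=\kappa_t\lambda_{t+1},\qquad
\lambda_t=\rho_t+p\,(\theta-\rho_t),\qquad
z_t=\mu_t+\eta\lambda_tB_t .
\]
By \eqref{eq:means},
\begin{align}
z_{t+1}-z_t
&=-\eta p\,(G_t-\theta H_t)+\eta\rho_t(B_t+pG_t-pH_t)-\eta\lambda_tB_t\notag\\
&=-\eta p\,(1-\rho_t)\,G_t+\eta p\,(\theta-\rho_t)(H_t-B_t).\label{eq:key}
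\end{align}
Put $\alpha_t=\eta p(1-\rho_t)$, so that $\eta/P\le\alpha_t\le\eta S/P$. By \eqref{eq:cond}, $H_t-B_t$ is $H_t$ minus its conditional mean. It thus has conditional mean zero and rms norm at most $\rms{H_t}\le M$. Its coefficient in \eqref{eq:key} lies in $[0,\alpha_t]$. Therefore $\E_t[z_{t+1}-z_t]=-\alpha_th_t$ and $\rms{z_{t+1}-z_t}\le2\alpha_tM$. Since $z_t$ is determined before step $t$, inequality \eqref{eq:smooth} gives
\begin{equation}\label{eq:descent}
\E F(z_{t+1})\le\E F(z_t)-\alpha_t\E\langle\nabla F(z_t),h_t\rangle+2L\alpha_t^2M^2 .
\end{equation}

\emph{Descent.} Write $a=\nabla F(z_t)$ and $m=\nabla F(\mu_t)$. Expanding the squares shows that
\[
2\langle a,h_t\rangle=\|m\|^2+\|a+h_t-m\|^2-\|a-m\|^2-\|h_t-m\|^2 .
\]
Smoothness, Jensen's inequality and Lemma~\ref{lem:drift} bound the last two terms:
\[
\E\|a-m\|^2\le L^2\eta^2\E\|B_t\|^2\le\eta^2L^2M^2,\qquad
\E\|h_t-m\|^2\le\frac{L^2}P\sum_i\E\|W_t^i-\mu_t\|^2\le4(\tau-1)^2\eta^2L^2M^2 .
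\]
As $1+4(\tau-1)^2\le4\tau^2$, we get $2\E\langle a,h_t\rangle\ge\E\|m\|^2-4\eta^2\tau^2L^2M^2$. Then \eqref{eq:descent} yields
\[
\alpha_t\E\|\nabla F(\mu_t)\|^2\le2\E[F(z_t)-F(z_{t+1})]+4\alpha_t^2LM^2+4\alpha_t\eta^2\tau^2L^2M^2 .
\]
Use $\alpha_t\ge\eta/P$ on the left and $\alpha_t\le\eta S/P$ on the right, and sum over $t<T$. Since $z_0=W_0$ and $F(z_T)\ge F^\star$, division by $\eta T/P$ gives \eqref{eq:general}. For \eqref{eq:rate}, note that $\eta^2\tau^2=P^2\tau^2/T\le1/\sqrt T$ and $S\le S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition on $T$ makes each of $2\Delta/\sqrt T$ and $4S^2M^2(L+L^2)/\sqrt T$ at most $\varepsilon/2$. So the average in \eqref{eq:rate} is at most $\varepsilon$, and hence so is one of its terms.
\end{proof}

\section{The Proof in Context}\label{sec:context}

The proof is complete, and the two comments below are not needed for it.

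\macsection{Meaning of the correction:}
The ratio $\lambda_t/\theta$, for $S>1$, is the probability that a given node is drawn, from step $t$ on, before the next clearing (ignoring clearings after time $T$). If that happens, a fraction $\theta$ of its latest step is undone. Thus $z_t$ is where the mean would settle, in expectation, if all further gradients were zero. When there is no clearing, $\lambda_t=\rho_t=\theta$, and \eqref{eq:key} reduces to $z_{t+1}=z_t-(\eta/P)\,G_t$. Then $\alpha_t=\eta/P$, and \eqref{eq:general} holds with $S$ replaced by $1$.

\macsection{Small values of $L$:}
The explicit bound of~\cite{wagma} leads to a term of order $S^4M^4\max(1,L^4)/\varepsilon^2$ in the number of steps, and ours is never of larger order. Neither can be replaced by $S^4M^4L^4/\varepsilon^2$ uniformly as $L\to0$. To see this, take $d=P=S=\tau=1$, $\eta=c/\sqrt T$ for a fixed $c>0$, and $L=T^{-1/3}$, with $T$ so large that $u=\eta L\le1$. Let $F'(x)$ be $Lx$ clipped to $[-1,1]$, and take the two losses $F(x)\pm x$, with $M=2$. Start $y_t=LW_t^1$ at $y_0=\sqrt{u/2}$. Then $y_{t+1}=(1-u)y_t\mp u$ stays in $[-1,1]$, so $y_t=F'(\mu_t)$. From $\E y_{t+1}^2=(1-u)^2\E y_t^2+u^2$ we get $\E y_t^2\ge u/2$ for all $t$. Hence $\varepsilon=u/4$ is never reached, although $\Delta^2/\varepsilon^2=L^{-2}$ and $M^4L^4/\varepsilon^2=256L^2T/c^2$ are both $o(T)$.

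\section{Conclusion}

In WAGMA-SGD, stale averaging removes a predictable share of each gradient step. Once the mean is corrected for that share, it moves like SGD with a step size between $\eta/P$ and $\eta S/P$. The convergence theorem of Li et al., including its explicit form, then follows from the same elementary tools as that of local SGD.

\end{document}
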